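# Minimax-Optimal Algorithms for Logistic Bandits on Every Finite Arm-Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for Logistic Bandits consist of a permanent term, which grows with the horizon $T$, and a transitory term, which can scale with an exponentially large constant $\kappa$. The geometry of the arm-set decides whether this second cost is real, but its role has been understood only through upper-bounds and particular examples. We determine the minimax regret on *every* arm-set with $K<\infty$ arms and at *every* horizon. The characterization holds up to an additive constant and factors polynomial in $\log\kappa$, $\log K$ and $\log T$, and it loses no factor of the dimension. The answer is the largest cost of *verifying* a given parameter, which is the value of a linear program. One algorithm, built from convex programs, attains it on all arm-sets. Its regret is also $\tilde{\mathcal O}(\sqrt{dT/\kappa_\star}+\Lambda)$, where $1/\kappa_\star$ is the variance of the best arm and $\Lambda$ is an explicit horizon-free quantity. We prove that $\Lambda$ is the optimal transitory term on every arm-set, up to the same factors and an additive $\tilde{\mathcal O}(d)$. Optimistic algorithms can miss these rates by a power of $\kappa$.

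## 1 INTRODUCTION

**Motivation.** In a Logistic Bandit (**LogB**), rewards are binary and their log-odds are linear in the features of the chosen arm. The model is a standard test case for the following question: what does a non-linear reward change in the cost of learning?

**The Price of Non-Linearity.** An arm in a tail of the logistic function almost always returns the same reward, so its log-odds are expensive to measure. This effect is summarized by the inverse $\kappa$ of the smallest possible reward variance, which is exponential in the parameter norm. The bound $\tilde{\mathcal O}(\kappa d\sqrt T)$ of Filippi et al. (2010) was improved to $\tilde{\mathcal O}(d\sqrt T+\kappa d^2)$ by Faury et al. (2020).

**Recent Work.** Abeille, Faury and Calauzènes (2021) split the regret into a permanent term $d\sqrt{T/\kappa_\star}$ and a transitory term. They proved that the first is optimal on the sphere. They also showed that the second avoids $\kappa$ on the ball, or when few arms lie in the left tail. On the other hand, Dong et al. (2019) built arm-sets on which every policy is slow. This leaves the central question open. *Given an arm-set, how much regret is unavoidable, and which algorithm achieves it?*

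**Contributions.** We answer this question for finite arm-sets. We **(1)** define a verification cost and give an algorithm, **CertLog**, whose regret is bounded by it. We **(2)** prove a matching lower-bound for every arm-set and horizon. We **(3)** identify the optimal transitory term of each arm-set, and attain it together with the best known permanent term. Finally, we **(4)** show that optimism cannot give these guarantees.

## 2 PRELIMINARIES

**Notations.** We write $f\lesssim g$ when $f\le Cg$ for a *universal* constant $C$. In discussions, $\tilde{\mathcal O}$ also hides powers of $\log\kappa$, $\log K$ and $\log T$. The centered Euclidean ball of radius $r$ is $\mathcal B(r)$. The support function of a set $E$ is $\sigma_E(u)=\sup_{y\in E}u^\top y$, and $\mathbf H^+$ is the pseudo-inverse of $\mathbf H$.

### 2.1 Setting

At each of $T$ rounds the agent pulls an arm $x_t\in\mathcal X\subset\mathbb R^d$. It receives a Bernoulli reward of mean $\mu(x_t^\top\theta_\star)$, where $\mu(z)=(1+e^{-z})^{-1}$. The horizon is known.

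**Assumption 1** (Finite Arm-Set). $\mathcal X\subset\mathcal B(1)$ and $|\mathcal X|=K<\infty$.

**Assumption 2** (Bounded Parameter). $\theta_\star\in\Theta:=\mathcal B(S)$ for a known $S\ge1$.

Let $\kappa=\max_{\mathcal X,\Theta}1/\dot\mu(x^\top\theta)$. With the longest arm normalized to length one, $e^S\le\kappa\le4e^S$. Powers of $S$ are thus powers of $\log\kappa$.

Let $x_\star(\theta)$ be the first maximizer of $x^\top\theta$ in a fixed ordering of $\mathcal X$, and let $z_\star(\theta)$ be the maximum. Define
$$\kappa_\star(\theta)=\frac1{\dot\mu(z_\star(\theta))},\qquad \Delta_\theta(x)=\mu(z_\star(\theta))-\mu(x^\top\theta),\qquad G_\theta(x)=z_\star(\theta)-x^\top\theta,$$
and $\kappa_\star=\kappa_\star(\theta_\star)$. The regret is $\mathrm{Regret}_\theta(T)=\sum_{t\le T}\Delta_\theta(x_t)$. The minimax regret *of the given arm-set* is
$$\mathfrak M(T)=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\ \mathbb E[\mathrm{Regret}_\theta(T)].$$
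We write $\mathfrak M_k(T)$ when the supremum is restricted to parameters with $\kappa_\star(\theta)\ge k$.

Let $\mathrm{kl}(z,z')=\mathrm{KL}(\mathrm{Ber}(\mu(z))\,\|\,\mathrm{Ber}(\mu(z')))$. For an allocation $n\in\mathbb R_+^{\mathcal X}$, put $D_n(\theta,\theta')=\sum_xn_x\,\mathrm{kl}(x^\top\theta,x^\top\theta')$.

**Definition** (Verification cost). For $\theta\in\Theta$ and $\varepsilon\in(0,1]$,
$$c(\theta,\varepsilon)=\inf_{n\ge0}\Big\{\sum_xn_x(\Delta_\theta(x)+\varepsilon)\ :\ D_n(\theta,\theta')\ge1\ \text{ for all }\theta'\in\Theta\text{ with }\Delta_{\theta'}(x_\star(\theta))\ge\varepsilon\Big\}.\tag{1}$$

This is the cost, for an agent who is *told* $\theta$, of checking that $x_\star(\theta)$ is $\varepsilon$-optimal. Each pull is charged its gap plus $\varepsilon$. Our two complexity measures are
$$\Gamma(T)=\sup_{\theta,\varepsilon}\ \min\{c(\theta,\varepsilon),\,\varepsilon T\},\qquad \Lambda=\sup_{\theta,\varepsilon}\ c(\theta,\varepsilon)\min\{1,\varepsilon\kappa_\star(\theta)\}^2.\tag{2}$$
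The first discards verifications that are not worth their cost at horizon $T$. The second discounts accuracies finer than the variance of the best arm.

### 2.2 Related Work

**Logistic Bandits.** Faury et al. (2022) made the rate of Abeille et al. (2021) computationally cheap, and Lee et al. (2024) removed the powers of $S$ from its leading term. For a fixed finite arm-set, the best general bound we know is $\tilde{\mathcal O}(\sqrt{dT/\kappa_\star}+\kappa d^2)$, due to Mason et al. (2022). They also propose a warm-up that is shorter on some instances. Bae and Lee (2026) treat changing finite arm-sets, with a polynomial dependence on $\kappa$.

The fragility dimension of Dong et al. (2019) gives a geometric upper-bound when optimal log-odds are positive, with lower-bounds on selected examples. Bakhtiari et al. (2025) show that the eluder dimension can be exponential in $S$. Rajaraman et al. (2023) study the burn-in of ridge bandits on the ball, where they find optimism sub-optimal. None of these works gives matching bounds on an arbitrary arm-set.

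**General Complexity Measures.** Program (1) is a version with margin of the asymptotic program of Graves and Lai (1997). Wagenmaker and Foster (2023) give finite-time guarantees for the latter, with additional lower-order terms. The quantity $\Gamma$ is a close relative of the constrained Decision-Estimation Coefficient (Foster et al., 2021, 2023).

The general upper and lower bounds for that coefficient differ, in sample complexity, by the complexity of estimation, which here is of order $d$. For convex model classes this factor can be replaced by $\log K$ (Foster et al., 2022; Chen et al., 2024). The logistic class is not convex, since mixtures of logistic models need not be logistic. We remove the factor $d$ without passing to the convex hull.

**Borrowed Tools.** Gap-weighted designs with a stopping rule come from Wagenmaker et al. (2021), and robust importance-weighted estimates from Camilleri et al. (2021). Unbiased estimation of log-probabilities from waiting times is due to DeGroot (1959); see van Opheusden et al. (2020) and, for log-odds, Mendo (2024). Learning by repeatedly testing a guess appears in Hegedüs (1995). Our progress measure is that of the perceptron.

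### 2.3 Outline and Contributions

Section 3 describes **CertLog**. Section 4 states the results:

- Theorems 1 and 2 show that $\Gamma$ characterizes the minimax regret.
- Theorems 3 and 4 show that $\Lambda$ is the optimal transitory term.
- Proposition 1 bounds $\Lambda$, and Proposition 2 shows the failure of optimism.

Section 5 explains the main arguments and Section 6 discusses computation. All proofs are in the appendix.

## 3 ALGORITHM

We use the parameters
$$\ell=\lceil2\log(2T)\rceil,\quad L=\lceil16\log(2KT)\rceil,\quad \eta=\frac1{216S},\quad M=\frac{1100S^2}{\eta^2},\quad P=S^{10}\ell^2.$$

### 3.1 Confidence Set

The algorithm maintains a closed convex set $\mathcal C$, initially $\Theta$, and shrinks it in *stages*. A stage has a reference $\bar\theta\in\Theta$ and an allocation $n$. For each arm $x$ it also has a direction $v_x$ and a tolerance $h_x>0$, which encode the claim $v_x^\top(\theta_\star-\bar\theta)<h_x$. Write $\dot\mu_a=\dot\mu(a^\top\bar\theta)$ for $a\in\mathcal X$.

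**Blocks and Alarms.** A *block* $(a,j)$ consists of $100\ell2^j$ pulls of $a$. It raises an *alarm* of sign $s\in\{-1,1\}$ if its rewards satisfy
$$s\sum_i\big(r_i-\mu(a^\top\bar\theta+s/4)\big)\ge8\ell.$$
In that case we add the constraint $s\,a^\top(\theta-\bar\theta)\ge1/8$ to $\mathcal C$ and end the stage.

**Measuring Log-Odds.** Suppose the rewards of a block begin with a run of exactly $R$ equal values. Its *measurement* is $Y=\pm(1+\frac12+\dots+\frac1R)$, with sign $+$ for a run of ones. If the whole block is constant, set $Y=0$.

**Certificates.** Let $\mathbf H=\sum_an_a\dot\mu_aaa^\top$ and $\psi_a(s)=\big(\mathrm{kl}(a^\top\bar\theta,a^\top\bar\theta+s)-\dot\mu_a\big)_+$. Define the convex sets
$$E=\{y:y^\top\mathbf Hy\le\tfrac14\},\qquad F=\Big\{y:\|\bar\theta+y\|\le S+1,\ \sum_an_a\psi_a(a^\top y)\le\tfrac12\Big\}.$$
The *certificate* $u_x$ is a minimizer of $u\mapsto\sigma_E(u)+\sigma_F(v_x-u)$.

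**Verification.** Let $J_a$ be the least $j$ with $2^{-j}\le\dot\mu_a/3$, and let $Z=\sum_a\sum_{j=0}^{J_a}n_a2^{-j}$. Draw $L$ groups of $\lceil MZ\rceil$ independent blocks, choosing $(a,j)$ with probability $n_a2^{-j}/Z$ for $0\le j\le J_a$. Play them in order.

If no alarm is raised, associate with each block $(a,j)$ and each arm $x$ the number
$$\xi_x=\mathbb 1\{j=J_a\}\,Z2^j\dot\mu_a\,(a^\top\mathbf H^+u_x)\,(Y-a^\top\bar\theta).$$
Let $m_x$ be the median of the $L$ group averages of $\xi_x$. Add to $\mathcal C$ the constraints
$$|u_x^\top(\theta-\bar\theta)-m_x|\le\eta h_x,\qquad x\in\mathcal X.\tag{3}$$

### 3.2 Algorithm

Stages are grouped into *epochs*. An epoch has an anchor $w$, and we set $z_w=z_\star(w)$ and $\nu=\dot\mu(z_w)$. It runs through the coarse stages below, and then the fine ones. Here $b=x_\star(\bar\theta)$ and $g_k=2^{-k}$.

| Stage | $\varepsilon$ | $v_x$ | $h_x$ |
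|---|---|---|---|
| Coarse: $\tau=0,-1,-2,\dots$ while $\tau\ge z_w+3$ | $e^\tau$ | $x$ | $\tau-x^\top\bar\theta$ |
| Fine: $k=0,1,2,\dots$ | $\nu g_k$ | $x-b$ | $G_{\bar\theta}(x)+g_k$ |

The allocation of a stage solves
$$Q=\min_{n\ge0}\sum_xn_x(\Delta_{\bar\theta}(x)+\varepsilon)\quad\text{s.t.}\quad n_b\ge\frac1\varepsilon\ \text{ and }\ D_n(\bar\theta,\theta)\ge1\ \text{ for all }\theta\in\bigcup_x\mathcal A_x,\tag{4}$$
where $\mathcal A_x=\{\theta\in\mathcal B(S+1):v_x^\top(\theta-\bar\theta)\ge h_x\}$. Note that $Q\ge1$ and $Z\ge1$.

**Algorithm 1: CertLog.** Set $w=0$ and $\mathcal C=\Theta$. Repeat the following until round $T$, playing arbitrarily if $\mathcal C$ ever becomes empty.

1. *(Learning)* Let $\bar\theta$ be the projection of $w$ on $\mathcal C$. If $\|\bar\theta-w\|>\eta$, set $w\leftarrow\bar\theta$ and open a new epoch.
2. *(Planning)* Take the next stage of the epoch. Solve (4) and let $W=\min\{LQ,\varepsilon T\}$.
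3. *(Playing)* Apply the first rule that fits.
   - *Hand-off.* If this is a fine stage $k\ge1$ with $g_{k-1}\le\eta^2$ and $PW>\sqrt{d\nu TL}$, run the elimination below for all remaining rounds.
   - *Commit.* If $LQ\ge\varepsilon T$, play the blocks $(b,0),(b,1),\dots$ until an alarm is raised.
   - *Verify.* Otherwise, run the verification of Section 3.1.

**Elimination.** Start from the set $\mathcal X_1$ of arms whose tolerance at stage $k-1$ was at most $6Sg_{k-1}$. In phase $i=1,2,\dots$, take a distribution $\pi$ on $\mathcal X_i$ such that every $x\in\mathcal X_i$ lies in the range of $\mathbf V=\mathbb E_\pi[aa^\top]$ and satisfies $x^\top\mathbf V^+x\le d$. Such a $\pi$ exists (Kiefer and Wolfowitz, 1960).

Collect $L$ groups of $100\,d\,4^i$ measurements. For each, draw $a\sim\pi$ and pull it until both rewards have appeared. Estimate $x^\top\theta_\star$ by the median of the group averages of $x^\top w+(x^\top\mathbf V^+a)(Y-a^\top w)$. The set $\mathcal X_{i+1}$ keeps the arms whose estimate is within $2^{1-i}$ of the largest.

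## 4 MAIN RESULTS

**The Minimax Regret of an Arm-Set.** Our first two results hold for every $\mathcal X$, $S$ and $T$.

**Theorem 1** (General Regret Upper-Bound). *For every $\theta_\star\in\Theta$, **CertLog** satisfies*
$$\mathbb E[\mathrm{Regret}_{\theta_\star}(T)]\lesssim S^{10}\ell^2L\,\big(1+\Gamma(T/L)\big).$$

**Theorem 2** (Matching Lower-Bound). $\ \Gamma(T)\lesssim1+S\,\mathfrak M(T)$.

The proofs are in Appendices C and D. Since $\Gamma$ is non-decreasing, they combine as follows.

**Corollary 1** (Optimality on Every Arm-Set). *The regret of **CertLog** satisfies*
$$\sup_{\theta\in\Theta}\mathbb E[\mathrm{Regret}_\theta(T)]\lesssim S^{11}\log^2(2T)\log(2KT)\,\big(1+\mathfrak M(T)\big).$$

The dimension does not appear in this comparison. Up to these factors, finding a good arm is no harder in the worst case than checking one.

**Remark** (Infinite arm-sets). A compact arm-set can be replaced by a net of radius $1/(ST^2)$. Coupling each pull with its nearest net point shows that expected regrets change by at most a constant. Corollary 1 then holds with $\log K\lesssim d\log(2ST)$.

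**Permanent and Transitory Regret.** The same algorithm adapts to the instance.

**Theorem 3** (Instance-Wise Upper-Bound). *For every $\theta_\star\in\Theta$, **CertLog** satisfies $\mathbb E[\mathrm{Regret}_{\theta_\star}(T)]\lesssim R^{\rm perm}+R^{\rm trans}$, where*
$$R^{\rm perm}=\min\Big\{\sqrt{\frac{dTL}{\kappa_\star}},\ \ S^{11}\ell^2L\,\mathfrak M_{\kappa_\star/200}(T)\Big\},\qquad R^{\rm trans}=S^{14}\ell^2L\,(1+\Lambda).$$

The first entry of the minimum is the leading term of Mason et al. (2022), with no factor of $S$. The second compares **CertLog**, on the given arm-set, with the best policy that is told a lower bound on $\kappa_\star$ in advance.

**The Transitory Term is Optimal.**

**Theorem 4** (Transitory Lower-Bound). *Let $A,B\ge0$. Suppose that for each horizon $T\le\kappa K^3$ some policy satisfies*
$$\mathbb E[\mathrm{Regret}_\theta(T)]\le A\sqrt{dT/\kappa_\star(\theta)}+B\qquad\text{for all }\theta\in\Theta.$$
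*Then $\Lambda\lesssim1+SB+S^2A^2d$.*

On these horizons, Theorem 3 gives such a bound with $A\lesssim\sqrt{S+\log K}$. For this $A$, the smallest achievable $B+d$ therefore equals $\Lambda+d$ up to powers of $S$ and $\log K$.

**Informative Arms and Optimism.** The following bounds relate $\Lambda$ to familiar quantities.

**Proposition 1.** *We have $c(\theta,\varepsilon)\le12K\big(1+\frac1{\varepsilon\kappa_\star(\theta)}\big)$, hence $\Lambda\le24K$. If $\mathcal X$ spans $\mathbb R^d$ and $\mathbf H_\pi(\theta)=\mathbb E_{a\sim\pi}[\dot\mu(a^\top\theta)aa^\top]$, then*
$$\Lambda\lesssim S\,\mathfrak g,\qquad\text{where}\quad\mathfrak g=\sup_{\theta\in\Theta}\min_\pi\max_x\ x^\top\mathbf H_\pi(\theta)^{-1}x\ \le\ d\kappa.$$

A few informative arms thus remove $\kappa$, even if their rewards are poor. Optimism may never use them. Call a policy *optimistic* if it pulls a maximizer of $\sup_{\theta\in\mathcal C_t}x^\top\theta$, for sets $\mathcal C_t\subseteq\Theta$ that contain the true parameter at all rounds with probability at least $3/4$. This covers the algorithms of Abeille et al. (2021) and Lee et al. (2024).

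**Proposition 2.** *For each $S\ge24$ there are an arm-set in dimension $\lceil8S\rceil+1$ and a horizon $T$ of order $\kappa^{1/8}$ such that:*

1. *every optimistic policy has expected regret at least $T/4$ at some parameter where **CertLog** has expected regret $\mathrm{poly}(S)$;*
2. *$\mathfrak M(T)\le\mathrm{poly}(S)\sqrt T$.*

## 5 HIGH LEVEL IDEAS

### 5.1 Key Arguments behind Theorem 1

A natural strategy is to guess $\bar\theta$, run its verification design, and start again if the guess is rejected. With volumetric cuts this may take about $d$ guesses. We restart only after errors of size $\eta\asymp1/S$. Each such restart reduces $\|w-\theta_\star\|^2$ by $\eta^2$, so there are $\mathcal O(S^4)$ of them in any dimension.

The design must then remain useful when $\bar\theta$ is slightly wrong in many directions. The certificates ensure this. The set $E\cap F$ lies inside a KL ball, and convex duality splits each $v_x$ into two parts. The part $u_x$ can be estimated accurately from the design. The remainder $v_x-u_x$ is short, and its contribution is bounded above unless an alarm is raised.

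Only $K$ linear functionals are estimated per stage, which costs $\log K$. The curvature of $\mu$ does not bias these estimates, because run lengths give unbiased measurements of log-odds.

### 5.2 Key Arguments behind Theorem 2

We show that the expected pull counts of a good policy are feasible for (1), after adding a few pulls and rescaling. A two-point argument is not enough. An alternative $\theta_1$ penalizes $x_\star(\theta)$, but the policy may play another arm that is good under both $\theta$ and $\theta_1$.

We therefore add the reflection $\theta_2=\theta-(\theta_1-\theta)/(2S)$. It is at least as hard to tell from $\theta$ as $\theta_1$ is. Every arm is then either informative or bad under one of the three parameters.

## 6 TRACTABILITY

**CertLog** never computes $\Gamma$ or $\Lambda$. A stage solves convex programs of three kinds:

- a projection on the intersection of a ball and a polyhedron;
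- program (4), whose constraint functions $n\mapsto\min_{\theta\in\mathcal A_x}D_n(\bar\theta,\theta)$ are concave and are each evaluated by a convex minimization;
- $K$ certificate programs, each dual to maximizing $v_x^\top y$ over $E\cap F$.

The elimination uses standard optimal designs. With high probability there are $\mathcal O(S^4\ell)$ stages, and blocks can be drawn one at a time. Our analysis assumes that these programs are solved exactly.

## 7 CONCLUSION

On every finite arm-set, the cost of non-linearity in **LogB** is the cost of verification. This identifies both the minimax regret and the optimal transitory term.

**Sharper Factors.** Our powers of $S$ and our constants are large and have not been optimized, so **CertLog** is not a practical algorithm as it stands. For infinite arm-sets, a factor $d$ remains.

**Changing Arm-Sets.** Alarms and measurements both rely on repeating an arm. We leave the corresponding characterization for contextual problems open.

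# Supplementary Material

**ORGANIZATION OF THE APPENDIX**

- Appendix A collects elementary inequalities.
- Appendix B analyzes the confidence set.
- Appendix C proves Theorems 1 and 3.
- Appendix D proves Theorems 2 and 4, independently of the algorithm.
- Appendix E proves Propositions 1 and 2.

## A NOTATIONS AND FIRST INEQUALITIES

For $z,y\in\mathbb R$ and $\delta=|\mu(z+y)-\mu(z)|$, Taylor's formula gives
$$\delta=|y|\int_0^1\dot\mu(z+sy)\,ds,\qquad \mathrm{kl}(z,z+y)=y^2\int_0^1(1-s)\dot\mu(z+sy)\,ds.\tag{5}$$
The map $y\mapsto\mathrm{kl}(z,z+y)$ is convex. Since $\log\dot\mu$ is 1-Lipschitz, moving each of the endpoints $z$ and $z+y$ by at most $r$ changes both integrals by a factor at most $e^r$.

Using $\frac{2-r}{2+r}\le e^{-r}\le\frac1{1+r}$ for $r\ge0$, we get the usual self-concordance bounds (Faury et al., 2020; Abeille et al., 2021):
$$\delta\ge\dot\mu(z)\frac{|y|}{1+|y|},\tag{6}$$
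$$\frac{\dot\mu(z)y^2}{2+|y|}\le\mathrm{kl}(z,z+y)\le|y|\delta,\qquad\text{and}\quad\mathrm{kl}(z,z+y)\le\dot\mu(z)y^2\ \text{ if }|y|\le1.\tag{7}$$
The variance $\dot\mu=\mu(1-\mu)$ is a 1-Lipschitz function of the mean. From $\mathrm{KL}(p\|q)=\int_p^q\frac{s-p}{s(1-s)}ds$ we deduce
$$\mathrm{kl}(z,z+y)\ge\frac{\delta^2}{2(\dot\mu(z)+\delta)}.\tag{8}$$
We also use $e^{-|z|}/4\le\dot\mu(z)\le\mu(z)\le e^z$.

**Shrinking.** Let $\lambda=S/(S+1)\ge1/2$ and $\theta,\theta'\in\mathcal B(S+1)$. Then $\lambda\theta\in\Theta$ has the same best arm as $\theta$, and each of its log-odds has moved toward zero by at most 1. By (5),
$$\Delta_{\lambda\theta}\ge\tfrac12\Delta_\theta,\qquad D_n(\lambda\theta,\lambda\theta')\le e\,D_n(\theta,\theta'),\qquad \frac1{\kappa_\star(\lambda\theta)}\le\frac e{\kappa_\star(\theta)}.\tag{9}$$

**Medians.** Suppose $L$ independent estimates each miss an interval with probability at most $1/4$. By Hoeffding's inequality, their median misses it with probability at most $e^{-L/8}\le(2KT)^{-2}$.

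**Lemma 1** (after DeGroot, 1959). *The measurement $Y$ of an infinite i.i.d. sequence of $\mathrm{Ber}(\mu(z))$ rewards has mean $z$ and variance at most 7.*

*Proof.* Let $N_r$ be the index of the first reward equal to $r$, and let $U_r=\sum_{k<N_r}1/k$. Then $Y=U_0-U_1$. With $q=\mu(z)$ we have $\mathbb P(N_0>k)=q^k$, so $\mathbb EU_0=-\log(1-q)$ and
$$\mathbb EU_0^2=\sum_{k\ge1}q^k\Big(\frac2k\sum_{i<k}\frac1i+\frac1{k^2}\Big)\le\log^2(1-q)+\frac{\pi^2}6.$$
The same holds for $U_1$ with $q$ replaced by $1-q$. Hence $\mathbb EY=z$ and $\mathrm{Var}\,Y\le4\pi^2/6<7$. ∎

## B CONFIDENCE SETS

Fix a stage and let $y_\star=\theta_\star-\bar\theta$. Call an arm $a$ *discrepant* if $|a^\top y_\star|>1/2$. Put
$$\delta_a=|\mu(a^\top\theta_\star)-\mu(a^\top\bar\theta)|\,\mathbb 1\{a\text{ is discrepant}\},\qquad\beta=\sum_an_a\delta_a.$$
Call a block $(a,j)$ *decisive* if $2^{-j}\le\delta_a$.

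For a discrepant arm, (6) gives $\delta_a\ge\dot\mu_a/3$, so $(a,J_a)$ is decisive. Its first decisive level satisfies $2^{-j}>\delta_a/2$. Each block drawn in a verification is therefore decisive with probability at least $\beta/(2Z)$. We also note that $2^{J_a}\le6/\dot\mu_a$ and $J_a+1\le8S$.

### B.1 Certificates

**Lemma 2.** *If $n$ is feasible for (4), then $u_x$ exists, lies in the range of $\mathbf H$, and satisfies*
$$u_x^\top\mathbf H^+u_x\le4h_x^2,\qquad\|v_x-u_x\|\le h_x.$$
*If also $\beta\le1/M$, then $(v_x-u_x)^\top y_\star\le\big(1-\frac1{3S}\big)h_x$.*

*Proof.* By (7), $\psi_a$ vanishes on $[-1,1]$, and $\mathrm{kl}(a^\top\bar\theta,a^\top\bar\theta+s)\le\psi_a(s)+\dot\mu_as^2$ for all $s$. Each $y\in E\cap F$ thus satisfies $D_n(\bar\theta,\bar\theta+y)\le3/4$. Feasibility gives $\sigma_{E\cap F}(v_x)\le h_x$.

The sets $E$ and $F$ are closed and convex. Both contain 0 in their interior, and $F\supseteq\mathcal B(1)$. For such sets,
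$$\sigma_{E\cap F}(v)=\min_u\ \sigma_E(u)+\sigma_F(v-u),$$
with the minimum attained (Rockafellar, 1970, Corollary 16.4.1). Both terms are non-negative, so each is at most $h_x$ at $u=u_x$. Now $\sigma_E(u)=\frac12(u^\top\mathbf H^+u)^{1/2}$ on the range of $\mathbf H$ and is infinite elsewhere, while $\sigma_F\ge\|\cdot\|$. This proves the first part.

For the second, let $y'=(1+\frac1{2S})y_\star$. Then $\|y'-y_\star\|\le1$, so $\|\bar\theta+y'\|\le S+1$. A non-discrepant arm has $|a^\top y'|\le3/4$ and hence $\psi_a(a^\top y')=0$. For a discrepant arm, (5) and (7) give
$$\psi_a(a^\top y')\le3S\cdot\tfrac{3e}2\,\delta_a\le13S\delta_a.$$
Since $13S\beta\le1/2$, we obtain $y'\in F$. So $(v_x-u_x)^\top y_\star\le h_x/(1+\frac1{2S})\le(1-\frac1{3S})h_x$. ∎

### B.2 Concentration

Attach to each drawn block an infinite reward sequence, of which it reveals a prefix if it is played. Let $m_x^\circ$ be computed like $m_x$, but from these infinite sequences.

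A block $(a,j)$ *fails* in any of three cases:

- its alarm excludes $\theta_\star$;
- it is decisive and raises no alarm;
- $j=J_a$, the arm is not discrepant, and the block is constant.

A verification *fails* in either of two cases:

- $|m_x^\circ-u_x^\top y_\star|>\eta h_x$ for some $x$;
- $\beta>1/M$ and no decisive block is drawn.

**Lemma 3.** *With probability $1-\mathcal O(1/T)$, no started block or verification fails. As long as none fails, $\theta_\star\in\mathcal C$, and any verification completed without alarm has $\beta\le1/M$.*

*Proof.* Consider a block $(a,j)$ and write $z=a^\top\bar\theta$, $z'=a^\top\theta_\star$ and $p=\mu(z+\frac14)$. We treat the sign $+$; the other sign is symmetric. For a reward $r$ of this block,
$$\log\mathbb E\,e^{\alpha(r-p)}=\int_0^\alpha\big(\mu(z'+s)-p\big)ds.$$

If $z'<z+\frac18$, this is non-positive at $\alpha=\frac18$. A false alarm therefore has probability at most $e^{-\ell}$.

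If $z'>z+\frac12$, then (5) gives $\mu(z'-\frac18)-p\ge e^{-1/4}\delta_a/4\ge\delta_a/6$. At $\alpha=-\frac18$ the integral is at most $-\delta_a/48$. A decisive block thus raises no alarm with probability at most $e^{\ell-100\ell/48}\le e^{-\ell}$.

If $a$ is not discrepant, each reward value has probability at least $e^{-1/2}\dot\mu_a$. The block $(a,J_a)$ has at least $300\ell/\dot\mu_a$ pulls, so it is constant with probability at most $2e^{-\ell}$.

Now consider a verification. With the infinite sequences, Lemmas 1 and 2 give
$$\mathbb E\xi_x=u_x^\top\mathbf H^+\mathbf Hy_\star=u_x^\top y_\star,\qquad\mathbb E\xi_x^2\le6Z(7+4S^2)\,u_x^\top\mathbf H^+u_x\le264S^2Zh_x^2.$$
By Chebyshev's inequality, a group average errs by more than $\eta h_x$ with probability at most $264S^2/(M\eta^2)<1/4$. Hence some $m_x^\circ$ errs with probability at most $Ke^{-L/8}$. If $\beta>1/M$, no decisive block is drawn with probability at most $e^{-LM\beta/2}\le e^{-L/2}$.

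At most $T$ blocks and $T$ verifications are started, so a union bound gives the first claim.

Suppose nothing fails and a verification is completed without alarm. It then contains no decisive block, so $\beta\le1/M$. All its blocks $(a,J_a)$ are on non-discrepant arms and are not constant. Therefore $m_x=m_x^\circ$, and $\theta_\star$ satisfies (3). ∎

### B.3 Outcome of a Stage

An alarm always ends the epoch, because it leaves $\mathcal C$ at distance at least $\frac18-\eta>\eta$ from $w$. Say that a stage is *passed* if the epoch continues after it. A passed stage is thus a verification completed without alarm.

**Lemma 4.** *Suppose nothing has failed and a stage is passed. Let $\bar\theta^+$ be the next reference and $\mathcal C$ the updated set. For every $x$:*

1. *$v_x^\top(\theta_\star-\bar\theta^+)\le(1-\frac1{3S}+4\eta)h_x$;*
2. *$|v_x^\top(\theta_\star-\bar\theta^+)|\le3Sh_x$;*
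3. *$|v_x^\top(\theta-\bar\theta^+)|\le4\eta h_x$ for all $\theta\in\mathcal C$ with $\|\theta-w\|\le\eta$.*

*Proof.* Write $v_x=u_x+r_x$. By (3), the values of $u_x^\top\theta$ at two points of $\mathcal C$ differ by at most $2\eta h_x$. Also $\|r_x\|\le h_x$, which gives parts 2 and 3. For part 1, write $r_x^\top(\theta_\star-\bar\theta^+)=r_x^\top y_\star+r_x^\top(\bar\theta-\bar\theta^+)$. Then apply Lemmas 2 and 3 and $\|\bar\theta-\bar\theta^+\|\le2\eta$. ∎

## C REGRET UPPER-BOUNDS

### C.1 From Reference Gaps to True Gaps

Within an epoch, let $\bar\theta_k$, $b_k$ and $h_k(x)$ be the reference, its best arm and the tolerances of fine stage $k$. Note that $h_k(b_k)=g_k\le h_k(x)$.

**Lemma 5.** *Suppose nothing has failed and fine stage $k$ is passed. For every $x$,*
$$h_k(x)\le4h_{k+1}(x),\qquad(x-b_k)^\top\theta_\star\le g_k-\frac{h_k(x)}{6S},\qquad G_{\theta_\star}(x)\le5Sh_k(x).$$
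*Moreover $|z_\star(\theta_\star)-z_w|\le2$.*

*Proof.* We first show by induction that, for all arms $x,x'$,
$$|(x-x')^\top(\bar\theta_{k+1}-\bar\theta_k)|\le16\eta\,\big(h_k(x)+h_k(x')\big).\tag{10}$$
For $k=0$ the left side is at most $4\eta$, and $h_0\ge1$. If (10) holds at $k$, then taking $x'=b_k$ gives
$$G_{\bar\theta_{k+1}}(x)\ge(b_k-x)^\top\bar\theta_{k+1}\ge G_{\bar\theta_k}(x)-32\eta h_k(x).$$
Adding $g_k=2g_{k+1}$ yields $2h_{k+1}(x)\ge h_k(x)/2$, which is the first claim. If stage $k+1$ is passed too, apply Lemma 4(3) to stage $k$ with $\theta=\bar\theta_{k+2}$. This bounds the left side of (10) at $k+1$ by $4\eta(h_k(x)+h_k(x'))$, and the first claim completes the induction.

Combine (10) with Lemma 4(1). Since $36\eta=\frac1{6S}$,
$$(x-b_k)^\top\theta_\star\le-G_{\bar\theta_k}(x)+\Big(1-\frac1{3S}+36\eta\Big)h_k(x)=g_k-\frac{h_k(x)}{6S}.$$
In particular $G_{\theta_\star}(b_k)\le g_k$. By (10) and Lemma 4(2),
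$$G_{\theta_\star}(x)\le g_k+G_{\bar\theta_k}(x)+(32\eta+3S)h_k(x)\le5Sh_k(x).$$

Finally, $n_{b_k}\ge1/\nu$. If $b_k$ were discrepant, we would have $\beta\ge e^{-\eta}/3>1/M$, contradicting Lemma 3. Hence $|z_\star(\theta_\star)-z_w|\le g_k+\frac12+\eta\le2$. ∎

**Lemma 6.** *At the start of any stage before which nothing has failed,*
$$\Delta_{\theta_\star}(x)\lesssim S\big(\Delta_{\bar\theta}(x)+\varepsilon\big)+\delta_x\qquad\text{for all }x.$$

*Proof.* *Coarse stage $\tau$.* We have $\mu(z_\star(\theta_\star))\le e^{\tau+2}$. This is trivial for $\tau=0$, and otherwise follows from Lemma 4(1) at stage $\tau+1$. All gaps are therefore at most $e^2\varepsilon$.

*Fine stage 0*, where $\varepsilon=\nu$. The same argument, applied at the first value of $\tau$ that is not run, gives $\mu(z_\star(\theta_\star))\le e^{z_w+5}$. This is $\lesssim\nu$ if $z_w\le0$.

If $z_w>0$, then $1-\mu(z_\star(\bar\theta))\lesssim\nu$. Since $\log(1-\mu)$ is 1-Lipschitz,
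$$\Delta_{\theta_\star}(x)\le1-\mu(x^\top\theta_\star)\le e^{1/2}\big(1-\mu(x^\top\bar\theta)\big)+\delta_x\lesssim\Delta_{\bar\theta}(x)+\nu+\delta_x.$$

*Fine stage $k\ge1$.* Write $G=G_{\bar\theta}(x)$. By Lemma 5, $G_{\theta_\star}(x)\le20S(G+g_k)$, and both $z_\star(\theta_\star)$ and $z_\star(\bar\theta)$ are within 2 of $z_w$.

Suppose $x$ is not discrepant. Let $\alpha=\int_0^1\dot\mu(x^\top\bar\theta+sG)ds$, so that $\alpha G=\Delta_{\bar\theta}(x)$. By (5),
$$\Delta_{\theta_\star}(x)\lesssim\alpha G_{\theta_\star}(x)\lesssim S(\alpha G+\alpha g_k).$$
If $G\ge1$ then $\alpha g_k\le\alpha G$. Otherwise $\alpha g_k\lesssim\nu g_k=\varepsilon$.

Suppose $x$ is discrepant. Then $\Delta_{\theta_\star}(x)\lesssim\nu+\Delta_{\bar\theta}(x)+\delta_x$. By (6), $\nu\lesssim\Delta_{\bar\theta}(x)$ if $G\ge1$, and $\nu\lesssim\dot\mu_x\le3\delta_x$ otherwise. ∎

### C.2 Cost of a Stage

**Lemma 7.** *Program (4) is feasible, and $Q\lesssim1+c(\lambda\bar\theta,\varepsilon/200)$.*

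*Proof.* We claim that every $\theta\in\mathcal A_x$ satisfies
$$\Delta_\theta(b)\ge\varepsilon/100\qquad\text{or}\qquad\mathrm{kl}(b^\top\bar\theta,b^\top\theta)\ge\varepsilon/100.$$

In a coarse stage, $x^\top\theta\ge\tau$ and $b^\top\bar\theta\le\tau-2$. If $b^\top\theta\le\tau-1$, then $\Delta_\theta(b)\ge\dot\mu(\tau-1)\ge\varepsilon/(4e)$. Otherwise (5) bounds the divergence below by $\int_{\tau-2}^{\tau-1}(\tau-1-s)\dot\mu(s)ds\ge\varepsilon/(8e^2)$.

In a fine stage, $(x-b)^\top\theta\ge g_k$. If $|b^\top(\theta-\bar\theta)|\le1$, then $\Delta_\theta(b)\ge e^{-3}\nu g_k$. Otherwise (7) bounds the divergence below by $\dot\mu_b/3\ge\varepsilon/4$. This proves the claim.

Let $n$ be feasible for $c(\lambda\bar\theta,\varepsilon/200)$, which is finite by Proposition 1. By (9), if $\Delta_\theta(b)\ge\varepsilon/100$ then $1\le D_n(\lambda\bar\theta,\lambda\theta)\le eD_n(\bar\theta,\theta)$. So the allocation $e\cdot n$, with $100/\varepsilon$ additional pulls of $b$, is feasible for (4). By (9), its cost is at most $100+200e\sum_xn_x(\Delta_{\lambda\bar\theta}(x)+\varepsilon/200)$. ∎

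**Lemma 8.** *Condition on a history in which nothing has failed. The expected regret of the next stage, counted on the event that nothing fails during it, is:*

- *$\lesssim S^6\ell(1+W)$ for a verification or a commitment;*
- *$\lesssim1+\sqrt{dTL/\kappa_\star}$ for a hand-off.*

*Proof.* *Verification.* By Lemma 6, one drawn block has expected regret
$$\sum_a\sum_{j\le J_a}\frac{n_a2^{-j}}Z\,100\ell2^j\,\Delta_{\theta_\star}(a)\lesssim\frac{S\ell\,(SQ+\beta)}Z.$$
Let $N$ be the index of the first decisive block, or of the last block if there is none. This is a stopping time with $\mathbb EN\le\min\{2LMZ,\,2Z/\beta\}$. Without a failure, the stage ends by block $N$. Wald's identity bounds its regret by a constant times $S^2\ell LMQ+S\ell$. Here $W=LQ$ and $M\lesssim S^4$.

*Commitment.* Here $W=\varepsilon T$, and each pull costs $\lesssim S\varepsilon+\delta_b$. If $\delta_b>0$, a decisive block is completed within $400\ell/\delta_b$ pulls. The regret is therefore $\lesssim SW+\ell$.

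*Hand-off.* Apply Lemma 5 to stage $k-1$. It shows that $\mathcal X_1$ contains $x_\star(\theta_\star)$, and that every $a\in\mathcal X_1$ has $G_{\theta_\star}(a)\le30S^2\eta^2\le1$. Also $G_w(a)\le6S\eta^2+2\eta\le1$, so $|a^\top(\theta_\star-w)|\le4$.

By Lemma 1, each term averaged in phase $i$ has mean $x^\top\theta_\star$ and variance at most $23d$. By Chebyshev's inequality and the bound on medians, with probability $1-\mathcal O(1/T)$ all estimates in every started phase $i$ are accurate to $2^{-i}$. While this holds, the best arm survives and the arms of $\mathcal X_i$ have $G_{\theta_\star}\le2^{3-i}$.

A pull in phase $i$ then costs $\lesssim2^{-i}/\kappa_\star$, and a measurement takes at most $1/\dot\mu(a^\top\theta_\star)\le e\kappa_\star$ pulls on average. For any integer $I\ge0$, the expected regret is thus
$$\lesssim1+\sum_{i=1}^IdL2^i+2^{-I}T/\kappa_\star.$$
Take the least $I\ge0$ with $4^I\ge T/(dL\kappa_\star)$. ∎

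### C.3 Proof of Theorem 1

We count the stages started before any failure. A new anchor $w'$ is the projection of $w$ on a convex set containing $\theta_\star$, so
$$\|w'-\theta_\star\|^2\le\|w-\theta_\star\|^2-\|w'-w\|^2\le\|w-\theta_\star\|^2-\eta^2.$$
There are therefore at most $1+S^2/\eta^2\lesssim S^4$ epochs. A verification requires $\varepsilon>LQ/T\ge1/T$, and $\varepsilon$ decreases geometrically along both the coarse and the fine stages. Each epoch thus has $\lesssim\ell$ stages, for a total of $\lesssim S^4\ell$.

By Lemma 7, every stage satisfies
$$W\lesssim L+L\min\Big\{c\big(\lambda\bar\theta,\tfrac\varepsilon{200}\big),\ \frac\varepsilon{200}\cdot\frac TL\Big\}\le L\big(1+\Gamma(T/L)\big).\tag{11}$$
By Lemma 8, verifications and commitments contribute $\lesssim PL(1+\Gamma(T/L))$ in total. At a hand-off, Lemma 5 gives $1/\kappa_\star\le e^2\nu$, so the hand-off rule bounds its regret by a constant times $1+PW$. Failures contribute $\mathcal O(1)$ by Lemma 3. ∎

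### C.4 Proof of Theorem 3

We use the same count of stages, with different bounds on $W$. Let $g=1$ in a coarse stage and $g=g_k$ in a fine one. In both cases $\varepsilon\ge\nu g$, and $1/\kappa_\star(\lambda\bar\theta)\le e^{1+\eta}\nu$ by (9). Lemma 7 and the definition of $\Lambda$ give
$$W\lesssim L\,(1+\Lambda/g^2).\tag{12}$$

*First entry of the minimum.* Stages with $g>\eta^2/2$ contribute $\lesssim S^4PL(1+\Lambda)=R^{\rm trans}$ by (12). Every other verification or commitment has $W\le\sqrt{d\nu TL}/P$, because the hand-off was declined. It also has $\nu\le e^2/\kappa_\star$ by Lemma 5. These stages and the hand-off contribute $\lesssim P+\sqrt{dTL/\kappa_\star}$.

*Second entry.* Stages with $g=1$ contribute $\lesssim PL(1+\Lambda)$. In every other stage $\varepsilon\le\nu\le e^2/\kappa_\star$, so
$$8\Big(\frac1{\kappa_\star(\lambda\bar\theta)}+\frac\varepsilon{200}\Big)\le\frac{200}{\kappa_\star}.$$
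By (11) and inequality (13) below, $W\lesssim L(1+S\,\mathfrak M_{\kappa_\star/200}(T))$. We conclude as for Theorem 1. ∎

## D REGRET LOWER-BOUNDS

### D.1 A Good Policy Yields a Verification Design

**Lemma 9.** *Let $\theta\in\Theta$, $\varepsilon\in(0,1]$ and $\nu=1/\kappa_\star(\theta)$. Suppose a policy has expected regret at most $R$ over $t$ rounds, for every $\theta'\in\Theta$ with $1/\kappa_\star(\theta')\le8(\nu+\varepsilon)$. If $\varepsilon t\ge\max\{1,3520SR\}$, then $c(\theta,\varepsilon)\le2400\,\varepsilon t$.*

*Proof.* Let $b=x_\star(\theta)$. Let $n$ be the expected pull counts under $\lambda\theta$, and let $\tilde n$ be $n$ with $1/\varepsilon$ additional pulls of $b$. By (9), the cost of $\tilde n$ in (1) is at most $2R+\varepsilon t+1\le3\varepsilon t$. It suffices to show that $D_{\tilde n}(\theta,\theta_1)\ge1/800$ for each $\theta_1\in\Theta$ with $\Delta_{\theta_1}(b)\ge\varepsilon$.

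Moving $\theta_1$ toward $\theta$ does not increase the divergence, by convexity, so we may assume $\Delta_{\theta_1}(b)=\varepsilon$. Write $\mathrm{kl}_x=\mathrm{kl}(x^\top\theta,x^\top\theta_1)$, and let $p_x$ and $q_x$ be the means of $x$ under $\theta$ and $\theta_1$. Suppose, for a contradiction, that $D_{\tilde n}(\theta,\theta_1)<1/800$. In particular $\mathrm{kl}_b\le\varepsilon/100$.

*Step 1: three admissible parameters.* Put $\theta_0=\theta$ and $\theta_2=\theta-(\theta_1-\theta)/(2S)$. Then $\|\theta_2-\theta\|\le1$. By (7) and $4S^2\ge2+2S$, we have $D_n(\theta,\theta_2)\le D_n(\theta,\theta_1)$.

By (8), $|q_b-p_b|\le\nu+\varepsilon$, and therefore $1/\kappa_\star(\theta_1)\le2(\nu+\varepsilon)$. Also $1/\kappa_\star(\theta_2)\le e\nu$. By (9), the regret assumption applies to $\lambda\theta_0$, $\lambda\theta_1$ and $\lambda\theta_2$.

*Step 2: every arm is informative or bad.* We claim that
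$$\mathrm{kl}_x\le\frac\varepsilon{100}\quad\Longrightarrow\quad\max_{i\le2}\Delta_{\theta_i}(x)\ge\frac\varepsilon{4e^4S}.$$
We may assume that $\Delta_{\theta_0}(x)$ and $\Delta_{\theta_1}(x)$ are at most $\varepsilon/2$. Then $q_x-q_b\ge\varepsilon/2$ and $p_x\le p_b$. Hence some $a\in\{x,b\}$ has $|q_a-p_a|\ge\varepsilon/4$, and (8) forces $\dot\mu(a^\top\theta)\ge2\varepsilon$. Since $p_b-p_x\le\varepsilon/2$, both arms have variance at least $\varepsilon$ under $\theta$.

By (7), the log-odds of both arms move by at most 1 from $\theta$ to $\theta_1$. By (6), $G_\theta(x)\le1$. Thus $x^\top\theta_1$ and $b^\top\theta_1$ are within 2 of $z_\star(\theta)$, and
$$\varepsilon/2\le q_x-q_b\le e^2\nu\,(x-b)^\top\theta_1.$$
Let $s=(x-b)^\top\theta_1/(2S)\in(0,1]$. We have $(b-x)^\top\theta_2=(1+\frac1{2S})G_\theta(x)+s\ge s$, and $b^\top\theta_2$ is within 1 of $z_\star(\theta)$. So $\Delta_{\theta_2}(x)\ge e^{-2}\nu s\ge\varepsilon/(4e^4S)$, as claimed.

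*Step 3: change of measure.* Let $\mathbb E_i$ denote expectation under $\lambda\theta_i$. For $i\le2$, let $f_i$ be the fraction of the $t$ rounds spent on arms with $\Delta_{\lambda\theta_i}\ge\varepsilon/(440S)$. Let $f_3$ be the fraction spent on arms with $\mathrm{kl}_x>\varepsilon/100$. By Step 2 and (9), $f_0+f_1+f_2+f_3\ge1$.

The regret assumption gives $\mathbb E_if_i\le440SR/(\varepsilon t)\le1/8$ for $i\le2$. Moreover $\mathbb E_0f_3\le100D_n(\theta,\theta_1)/(\varepsilon t)\le1/8$.

By the chain rule, the divergence between the laws of the history under $\lambda\theta_0$ and $\lambda\theta_i$ is $D_n(\lambda\theta,\lambda\theta_i)\le e/800$. Pinsker's inequality gives $\mathbb E_0f_i\le1/4$ for $i=1,2$. Therefore $\mathbb E_0[f_0+f_1+f_2+f_3]\le3/4$, a contradiction. ∎

### D.2 Proof of Theorem 2

We prove a stronger statement:
$$\min\{c(\theta,\varepsilon),\varepsilon T\}\lesssim1+S\,\mathfrak M_k(T)\qquad\text{whenever }\ \frac1k\ge8\Big(\frac1{\kappa_\star(\theta)}+\varepsilon\Big).\tag{13}$$
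Take $R>\mathfrak M_k(T)$, a policy whose regret on that class is at most $R$, and $t=\lceil(1+3520SR)/\varepsilon\rceil$. If $t>T$, then $\varepsilon T\le1+3520SR$. Otherwise Lemma 9 applies to the first $t$ rounds and gives $c(\theta,\varepsilon)\lesssim1+SR$. This proves (13), and the theorem follows from $\mathfrak M_k\le\mathfrak M$. ∎

### D.3 Proof of Theorem 4

Fix $(\theta,\varepsilon)$ and let $\nu=1/\kappa_\star(\theta)\ge1/\kappa$ and $\gamma=\min\{1,\varepsilon/\nu\}$. If $\varepsilon<\nu/K$, Proposition 1 gives $\gamma^2c(\theta,\varepsilon)\le24$.

Otherwise, for a large universal constant $C$, let
$$t=\Big\lceil\frac C\varepsilon\Big(1+SB+S^2A^2d\big(1+\tfrac\nu\varepsilon\big)\Big)\Big\rceil.$$
If $t>\kappa K^3$, then $\varepsilon t\ge K^2$, and Proposition 1 gives $c(\theta,\varepsilon)\le24\varepsilon t$. If $t\le\kappa K^3$, Lemma 9 applies with $R=A\sqrt{8dt(\nu+\varepsilon)}+B$, because the choice of $t$ ensures $\varepsilon t\ge\max\{1,3520SR\}$.

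In both cases $c(\theta,\varepsilon)\lesssim\varepsilon t$. Multiply by $\gamma^2$ and use $\gamma^2(1+\nu/\varepsilon)\le2$. ∎

## E AUXILIARY RESULTS

### E.1 Proof of Proposition 1

Let $b=x_\star(\theta)$, $\nu=1/\kappa_\star(\theta)$ and $\gamma=\min\{1,\varepsilon/\nu\}$. Consider any $\theta'\in\Theta$ with $\Delta_{\theta'}(b)\ge\varepsilon$.

Under $\theta'$, either the mean of $b$ has dropped by at least $\varepsilon/2$, or some arm has mean at least $\mu(b^\top\theta)+\varepsilon/2$. In both cases the mean of some arm $a$ has moved by at least $s_a/2$, where $s_a=\Delta_\theta(a)+\varepsilon$. Since $\dot\mu(a^\top\theta)\le\nu+s_a$, inequality (8) gives
$$\mathrm{kl}(a^\top\theta,a^\top\theta')\ge\frac{s_a^2}{12(\nu+s_a)}.$$
The allocation $n_a=12(\nu+s_a)/s_a^2$ is therefore feasible, and it costs at most $12K(1+\nu/\varepsilon)$.

For the second bound, some arm satisfies $|x^\top(\theta'-\theta)|>\gamma/6$, since otherwise $\Delta_{\theta'}(b)\le e^{1/6}\nu\gamma/3<\varepsilon$. Let $\pi$ be the optimal design at $\theta$. By (7) and the Cauchy-Schwarz inequality,
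$$D_\pi(\theta,\theta')\ge\frac{(\theta'-\theta)^\top\mathbf H_\pi(\theta)(\theta'-\theta)}{4S}\ge\frac{\gamma^2}{144S\mathfrak g}.$$
Each pull is charged at most 2, so $\gamma^2c(\theta,\varepsilon)\le288S\mathfrak g$. The Kiefer-Wolfowitz design gives $\mathfrak g\le d\kappa$. ∎

### E.2 Proof of Proposition 2

Let $d=\lceil8S\rceil+1$, $N=\lfloor e^{S/8}\rfloor$ and $T=\lfloor N/8\rfloor$. There are unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^{d-1}$ with pairwise inner products at most $1/4$. Indeed, for random normalized sign vectors, Hoeffding's inequality bounds the failure probability by $\frac{N^2}2e^{-(d-1)/32}<1$.

The arm-set consists of the *needles* $x_i=(\omega_i,1)/\sqrt2$, in the spirit of Dong et al. (2019), and the *helpers* $e_1/S,\dots,e_d/S$. Let $\theta_i=S(4\omega_i,-3)/5\in\Theta$. Then
$$x_i^\top\theta_i=\frac S{5\sqrt2}>1,\qquad x_j^\top\theta_i\le-\frac S4\quad(j\ne i).$$

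Helpers have log-odds in $[-1,1]$ throughout $\Theta$. The uniform design on them gives $\mathfrak g\le6dS^2$, so $\Lambda\lesssim S^4$ by Proposition 1. Also $\ell,L\lesssim S$ and $\kappa_\star(\theta_i)\ge T$. Theorem 3 now bounds the regret of **CertLog** by $\mathrm{poly}(S)$ at every $\theta_i$, and by $\mathrm{poly}(S)\sqrt T$ on all of $\Theta$.

Consider an optimistic policy, and the $T$ arms it would pull if every reward were zero. For some $i$, this sequence contains $x_i$ with probability at most $T/N\le1/8$. Under $\theta_i$, a needle other than $x_i$ ever returns a one with probability at most $Te^{-S/4}\le1/8$. No helper is pulled while $\theta_i\in\mathcal C_t$, because its index is at most 1.

With probability at least $1-\frac18-\frac18-\frac14=\frac12$, the policy therefore pulls only wrong needles. Each has gap at least $1/2$, so its expected regret is at least $T/4$. ∎
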